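# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR EQUILIBRIUM PROBLEMS AND QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sun and Zhou proved that a viscosity iteration in Hilbert space converges strongly to a common solution of a monotone equilibrium problem and the fixed point problem of a demi-closed quasi-nonexpansive mapping. We give a direct proof from one inequality and one weakly convergent subsequence. It needs no division into cases, no preliminary bound on the iterates and no auxiliary lemma on real sequences. We keep their hypotheses, including the existence of a common solution, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf r_n>0$, except that $\sum|r_{n+1}-r_n|<\infty$ is not needed.

## 1. Introduction

Fix a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a bifunction $\phi:C\times C\to\mathbb R$. The solutions of the equilibrium problem for $\phi$ form the set
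$$EP(\phi)=\{x\in C:\ \phi(x,y)\ge0\ \text{ for all }y\in C\}.$$
For $T:C\to H$, write $F(T)$ for the fixed point set and $T_\omega=(1-\omega)I+\omega T$. We call $T$ *quasi-nonexpansive* if $\|Tx-v\|\le\|x-v\|$ whenever $x\in C$ and $v\in F(T)$. We call it *demi-closed* if $p\in F(T)$ whenever $y_k\in C$, $y_k\to p$ weakly and $\|y_k-Ty_k\|\to0$.

The viscosity method of Moudafi [11] selects a fixed point by mixing a contraction $f$ into each step with a vanishing weight. In 2007, Takahashi and Takahashi [13] combined it with an equilibrium step, for nonexpansive $T$. In 2010, Maingé treated quasi-nonexpansive mappings. We give his result in the form quoted in [7].

**Theorem 1.1** ([9]). *Suppose that $T:C\to C$ is quasi-nonexpansive and demi-closed, $F(T)\ne\emptyset$, $\omega\in(0,1)$ and $f:C\to C$ is a contraction. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then every sequence in $C$ with $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\omega x_n$ converges strongly to the point $z=P_{F(T)}f(z)$.*

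In 2013, Li, Sun and Zhou [7, Theorem 3.1] added the equilibrium step. Their result is Theorem 3.1 below, with the further assumption $\sum|r_{n+1}-r_n|<\infty$.

We know of three routes to results of this type. Each starts by proving that the iterates are bounded.

- The proof in [7] distinguishes two cases, according to whether $\|x_n-z\|$ is eventually nonincreasing. It uses Xu's recursion lemma [15] and Maingé's index lemma [8].
- The case distinction can be moved into a general statement, such as the lemma of Saejung and Yotkaew [12] or the theorem of Aoyama and Kohsaka [1]. The recent preprint [16], which allows $r_n\to0$, also goes through a subsequence lemma.
- The shortest route we know comes from work on split problems; see Wang and Xu [14]. One writes $\|x_{n+1}-z\|^2\le(1-\gamma_n)\|x_n-z\|^2+\gamma_nb_n$, where $b_n$ contains the residuals divided by $\alpha_n$. One then shows that $\limsup b_n$ is finite, examines a subsequence attaining it to get $\limsup b_n\le0$, and applies Xu's lemma.

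Here we prove directly that, with a fixed $c>0$ and for each $\varepsilon>0$,
$$\|x_{n+1}-z\|^2\le\max\{\varepsilon,\ (1-c\alpha_n)\|x_n-z\|^2\}\quad\text{for all large }n.\tag{1.1}$$
Convergence follows by iterating (1.1). At a step where (1.1) fails, the usual one-step estimate turns into an inequality that bounds the iterate, makes the residuals small and gives the final contradiction. The boundedness induction, the analysis of an upper limit and both sequence lemmas are therefore unnecessary.

The ingredients are not new. The one-step estimate and the identification of weak limits are standard; compare [7, 13]. Looking at the steps where the distance fails to decrease is Maingé's idea [8]. Arguments with a fixed threshold occur in proofs of scalar lemmas such as [10, Lemma 2.6] and [2, Lemma 3.1]. Our contribution is to apply the single test (1.1) to the iteration itself.

## 2. Preliminaries

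Weak convergence is written $\rightharpoonup$. We use the identity
$$\|(1-\lambda)a+\lambda b\|^2=(1-\lambda)\|a\|^2+\lambda\|b\|^2-\lambda(1-\lambda)\|a-b\|^2.\tag{2.1}$$
The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and
$$z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,v-z\rangle\le0\ \text{ for all }v\in K.\tag{2.2}$$
We also use Banach's contraction principle and three textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.

The conditions on the bifunction are the usual ones. For all $x,y,w\in C$:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tw+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

Our only lemma describes the two solution sets. Part (i) is Minty's classical argument (see [4]); for (ii), see [3, 6].

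**Lemma 2.1.** *Assume (A1)–(A4), and let $T:C\to H$ be quasi-nonexpansive. Then*

(i) $EP(\phi)=\{v\in C:\ \phi(y,v)\le0\text{ for all }y\in C\}$;

(ii) $F(T)=\{v\in C:\ \|Tx-v\|\le\|x-v\|\text{ for all }x\in C\}$.

*Both sets are closed and convex.*

*Proof.* (i) The inclusion $\subset$ follows from (A2). Conversely, take $v$ in the set on the right, $y\in C$, and $y_t=ty+(1-t)v$ with $0<t\le1$. By (A1) and (A4),
$$0=\phi(y_t,y_t)\le t\phi(y_t,y)+(1-t)\phi(y_t,v)\le t\phi(y_t,y).$$
Dividing by $t$ and using (A3) gives $\phi(v,y)\ge0$.

(ii) The inclusion $\subset$ is the definition. For the converse, take $x=v$.

Each condition on $v$ in (i) defines a closed convex set, by (A4). So does each condition in (ii), since it reads $2\langle x-Tx,v\rangle\le\|x\|^2-\|Tx\|^2$. ∎

## 3. Main results

**Theorem 3.1.** *Assume that $\phi$ satisfies (A1)–(A4), that $T:C\to H$ is quasi-nonexpansive and demi-closed, and that $\Omega=F(T)\cap EP(\phi)\neq\emptyset$. Let $\omega\in(0,1)$, and let $f:H\to H$ be a contraction with constant $\rho\in[0,1)$. Suppose that $x_n\in H$ and $u_n\in C$ satisfy*
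$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm] x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\omega u_n\end{cases}\tag{3.1}$$
*for $n\ge1$, where $\alpha_n\in[0,1]$, $r_n>0$ and*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\liminf_{n\to\infty}r_n>0.$$
*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique point $z$ with $z=P_\Omega f(z)$. Equivalently, $z$ is the unique solution of*
$$z\in\Omega,\qquad\langle(I-f)z,v-z\rangle\ge0\quad\text{for all }v\in\Omega.\tag{3.2}$$

Each $x_1\in H$ generates exactly one such pair of sequences [4, 5]. The proof does not use this fact, since it applies to any sequences satisfying (3.1).

*Proof.* By Lemma 2.1, $P_\Omega$ is defined. The contraction $P_\Omega f$ has a unique fixed point $z$, and $z=P_\Omega f(z)$ is equivalent to (3.2) by (2.2). Put
$$g=f(z)-z,\qquad c=\tfrac12(1-\rho^2)\in(0,\tfrac12],$$
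$$s_n=\|x_n-z\|^2,\qquad d_n=\|x_n-u_n\|^2+\omega(1-\omega)\|u_n-Tu_n\|^2.$$

**Step 1: the one-step estimate.** Take $y=z$ in (3.1). Since $\phi(u_n,z)\le0$, we get $\langle z-u_n,u_n-x_n\rangle\ge0$, that is,
$$\|u_n-z\|^2\le s_n-\|x_n-u_n\|^2.\tag{3.3}$$
Together with (2.1) and $\|Tu_n-z\|\le\|u_n-z\|$, this gives $\|T_\omega u_n-z\|^2\le s_n-d_n$. By the convexity of $\|\cdot\|^2$,
$$\begin{aligned}
s_{n+1}-2\alpha_n\langle g,x_{n+1}-z\rangle
&\le\|x_{n+1}-z-\alpha_ng\|^2\\
&=\|\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(T_\omega u_n-z)\|^2\\
&\le\alpha_n\rho^2s_n+(1-\alpha_n)(s_n-d_n)\\
&\le(1-c\alpha_n)^2s_n-(1-\alpha_n)d_n.
\end{aligned}\tag{3.4}$$
The last line uses $\alpha_n\rho^2+1-\alpha_n=1-2c\alpha_n$.

**Step 2: for each $\varepsilon>0$ there is an $N$ such that**
$$s_{n+1}\le\max\{\varepsilon,\ (1-c\alpha_n)s_n\}\qquad(n\ge N).\tag{3.5}$$
Suppose instead that this inequality fails on an infinite set $J$ of indices. Throughout this step $n\in J$, and limits are taken along $J$. Substituting $(1-c\alpha_n)s_n<s_{n+1}$ into (3.4) gives
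$$c\alpha_ns_{n+1}+(1-\alpha_n)d_n<2\alpha_n\langle g,x_{n+1}-z\rangle.\tag{3.6}$$
Both terms on the left are nonnegative, so $\alpha_n>0$ and
$$c\varepsilon<c\|x_{n+1}-z\|^2<2\langle g,x_{n+1}-z\rangle.\tag{3.7}$$

By the Cauchy–Schwarz inequality, $\|x_{n+1}-z\|\le2\|g\|/c$. As $\|u_n-z\|^2\le s_n\le2s_{n+1}$, the points $u_n$, $x_n$ and $f(x_n)$ are also bounded on $J$. The right side of (3.6) tends to $0$, so $d_n\to0$. Thus $x_n-u_n\to0$, $u_n-Tu_n\to0$, and
$$x_{n+1}-u_n=\alpha_n(f(x_n)-u_n)+(1-\alpha_n)\omega(Tu_n-u_n)\to0.$$

Shrink $J$ so that $u_n\rightharpoonup p\in C$; then also $x_{n+1}\rightharpoonup p$. Demi-closedness gives $p\in F(T)$. For $y\in C$, conditions (A4), (A2), (3.1) and $\liminf r_n>0$ give
$$\phi(y,p)\le\liminf\phi(y,u_n)\le\lim\frac{\langle y-u_n,u_n-x_n\rangle}{r_n}=0,$$
so $p\in EP(\phi)$ by Lemma 2.1(i). Passing to the limit in (3.7) and using (3.2), we reach the contradiction
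$$c\varepsilon\le2\langle g,p-z\rangle\le0.$$

**Step 3: conclusion.** Iterating (3.5) gives
$$s_{n+1}\le\max\Big\{\varepsilon,\ s_N\prod_{k=N}^n(1-c\alpha_k)\Big\}\qquad(n\ge N).$$
The product is at most $\exp(-c\sum_{k=N}^n\alpha_k)$, which tends to $0$. Hence $s_n\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $x_n\to z$, and (3.3) gives $u_n\to z$. ∎

The two corollaries in [7] follow by the same specializations as there. In both, $f$ and $\{\alpha_n\}$ are as in Theorem 3.1.

**Corollary 3.2.** *Suppose that $T:C\to H$ is quasi-nonexpansive and demi-closed, $F(T)\ne\emptyset$ and $\omega\in(0,1)$. For any $x_1\in H$, the iteration*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\omega P_Cx_n$$
*converges strongly to the point $z=P_{F(T)}f(z)$.*

*Proof.* By (2.2), $u_n=P_Cx_n$ satisfies the first line of (3.1) with $\phi=0$ and $r_n=1$. In this case $\Omega=F(T)$. ∎

**Corollary 3.3.** *Assume (A1)–(A4), $EP(\phi)\ne\emptyset$, $r_n>0$ and $\liminf r_n>0$. If $u_n\in C$ satisfies the first line of (3.1) and*
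$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)u_n,$$
*then $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $z=P_{EP(\phi)}f(z)$.*

*Proof.* Apply Theorem 3.1 with $T$ the identity on $C$. ∎
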